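# Synergy and the order of a mechanism: sharp limits for a binary target and many sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synergy is often read as evidence that sources interact, although additive mechanisms also produce it and interaction depends on the scale of measurement. We determine how much synergy each order of interaction can produce. Let the probability of a binary target be any nondecreasing function of a polynomial of degree $d$ in $n$ binary sources, and let the sources have any joint distribution. For fixed $d$ and $n\to\infty$, the largest mean information that one source adds to all the others tends to $\log_2[2\cos(\pi/(d+3))]$ bits, which is 0.500, 0.694 and 0.792 for $d=1,2,3$. The same limit holds for the mean synergy between one source and the rest under every nonnegative partial information decomposition. The proof reduces arbitrary polynomial threshold functions to symmetric ones, and also shows that their largest spectral sensitivity at fixed degree $d$ is $[\cos(\pi/(d+2))+o(1)]n$. Source levels can replace interaction order: additive mechanisms with $q$-level sources have the same limit as order $q-1$ with binary sources. If the source alphabets may be enlarged freely, pairwise models approximate the source–target informations of every finite distribution.

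## I. Introduction

Partial information decomposition (PID) divides the information that sources carry about a target into redundant, unique and synergistic atoms [1]. A common reason for measuring synergy is the hope of learning how the sources act together. Van Santen, Rosseel and Marinazzo [2] recently examined which claims such measurements support. They place the nonnegative two-source PIDs on a segment between Hi-Fi [3] and the minimum mutual information (MMI) decomposition, and they distinguish four levels of claims. Level 0 uses Shannon terms only, level 1 depends on a choice of measure, level 2 rejects a model class, and level 3 concerns mechanism. They stress that an interaction on one scale can vanish on another [4], and they name an order-resolved picture for many sources as an open direction.

Earlier work gives mixed evidence on the relation between synergy and order. Frustrated pairwise couplings already generate synergy [5–7]. Group interactions enhance it [8], and pairwise fits underestimate it [9]. In contagion models it also appears at orders where no mechanism acts [10], which has led to the view that synergy does not reveal the order of a mechanism [11]. To turn synergy into a bound on the order, one needs its largest value over all mechanisms of a given order, all scales and all dependences among the sources. To our knowledge, this value has not been determined.

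We determine it for a binary target and many binary sources, for the synergy between one source and the rest. For mechanisms of fixed order $d$, the largest mean synergy tends to

$$
L_d=\log_2\Big(2\cos\frac{\pi}{d+3}\Big) \tag{1}
$$

as the number of sources grows, whichever nonnegative PID is used (Sec. III). The constants increase strictly with $d$. In large systems, a level-0 quantity can therefore exclude each order on all monotone scales at once. For additive mechanisms with $q$-level sources the limit is $L_{q-1}$, and with unrestricted alphabets pairwise models approximate every profile of source–target informations (Sec. IV). Section V discusses what these bounds allow one to claim.

The closest mathematical work concerns independent uniform sources. There the question for deterministic mechanisms is the Gotsman–Linial problem on the average sensitivity of polynomial threshold functions [12], for which the bound $8d\sqrt n$ was recently obtained [13]. The mean synergy per source then tends to zero. Dependent sources can concentrate on exceptional parts of the cube, which bounds for the uniform measure do not control. Our main tool, Theorem 1, covers all source distributions, and its proof does not use Ref. [13].

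## II. Mechanisms and leave-one-out information

### A. Synergy and order

Let $Y\in\{0,1\}$ be the target and let $X=(X_1,\dots,X_n)$ be finite-valued sources. Logarithms are to base 2 unless written $\ln$, $h$ is the binary entropy, and $X_{-i}$ denotes all sources except $X_i$. Put

$$
I_i=I(Y;X_i),\qquad \Phi_i=I(Y;X_i\mid X_{-i}),\qquad \Phi=\frac1n\sum_{i=1}^n\Phi_i .
$$

Up to normalization, $\Phi$ is the degree of vulnerability of Ref. [14]. It is at most one bit, the value for the parity of independent uniform bits.

A nonnegative PID assigns atoms $\pi(\alpha)\ge0$ to the antichains $\alpha$ of nonempty subsets of $[n]$, so that $I(Y;X_A)$ is the sum over those $\alpha$ with a member inside $A$. The synergy $\mathrm{Syn}_i$ between $X_i$ and the rest is the sum of the atoms counted in neither $I_i$ nor $I(Y;X_{-i})$. Since $\Phi_i$ is the sum of the atoms not counted in $I(Y;X_{-i})$,

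$$
\max(0,\Phi_i-I_i)\le \mathrm{Syn}_i\le\Phi_i,\qquad \pi(\{[n]\})\le\min_i\Phi_i. \tag{2}
$$

The lower bound is Hi-Fi's synergy for this pair, and MMI attains the bound on the top atom [2, Theorem 1].

**Definition 1 (Order of a mechanism).** The mechanism has *order at most $d$* if, on the support of the sources,

$$
P(Y=1\mid X=x)=g(p(x)),
$$

where $g:\mathbb R\to[0,1]$ is nondecreasing and $p$ is a sum of functions of at most $d$ sources each. It is *additive* if $d=1$. The distribution of the sources is unrestricted.

The link $g$ fixes the scale, so the definition includes logistic, probit, linear and threshold models. It also includes equilibrium models. A *$k$-body model* is a positive joint distribution whose logarithm is a sum of functions of at most $k$ variables, or a limit of such distributions. These are the distributions whose connected informations vanish above order $k$ [15], and for $k=2$ they are called pairwise. A positive $(d+1)$-body model has order at most $d$ with the logistic link. By continuity, our upper bounds for order $d$ hold for all $(d+1)$-body models.

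### B. From information to edges of the cube

Encode binary sources as $x\in\{\pm1\}^n$, so that $p$ is a multilinear polynomial of degree at most $d$. An edge of the cube has *direction* $i$ if its ends differ in coordinate $i$. If $p$ has no zeros on the cube, let $G_p$ be the graph of edges along which it changes sign.

Call $\phi:[0,\infty)^2\to[0,\infty)$ an *edge weight* if it is continuous, symmetric, concave and homogeneous of degree one, and satisfies $\phi(u,v)\le2\sqrt{uv}$. We use three:

$$
\phi_H(u,v)=(u+v)\,h\Big(\frac u{u+v}\Big),\qquad 2\sqrt{uv},\qquad 2\min(u,v).
$$

The bound for $\phi_H$ is the standard inequality $h(t)\le2\sqrt{t(1-t)}$. For a subgraph $G$ of the $n$-cube and a probability distribution $\mu$ on the cube, define

$$
W(G,\mu)=\sum_{\{x,x'\}\in G}\phi(\mu_x,\mu_{x'}),\qquad \Lambda(G)=\frac1n\max_\mu W(G,\mu).
$$

If $Y=\mathbf 1[p(X)>0]$ and $X\sim\mu$, then $\Phi_i=H(Y\mid X_{-i})$, and hence

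$$
\Phi=W(G_p,\mu)/n\qquad\text{for }\phi=\phi_H. \tag{3}
$$

For a subcube $Q$, the quantity $\Lambda(G|_Q)$ is normalized by the dimension of $Q$.

**Lemma 1 (Subcubes, components and thin graphs).**

(a) The edges of $G$ with directions in a set $M$ have total weight at most $|M|\max_Q\Lambda(G|_Q)\le|M|$, where $Q$ runs over the subcubes with free directions $M$. Consequently, if disjoint blocks of directions cover all but $\epsilon n$ of them, some subcube on one of the blocks has $\Lambda(G|_Q)\ge\Lambda(G)-\epsilon$.

(b) Some connected component of $G$ has the same value of $\Lambda$ as $G$.

(c) If each edge of $G$ can be assigned to one of its ends so that no vertex receives more than $\epsilon n$ edges, then $\Lambda(G)\le2\sqrt\epsilon$.

*Proof.* For (a) and (b), split $\mu$ over the subcubes or the components and use homogeneity. Each direction contributes at most 1 because $\phi(u,v)\le u+v$. For (c), let $u$ be the mass of the end that receives the edge, and sum $\phi(u,v)\le u/\sqrt\epsilon+v\sqrt\epsilon$ over the edges. ∎

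## III. Binary sources: the limit at each order

### A. Reduction to consecutive layers

Layer $\ell$ of the cube consists of the points whose number $|x|$ of positive coordinates is $\ell$. Suppose that $\mu$ is supported on the layers $\ell,\dots,\ell+d$, with masses $w_0,\dots,w_d$. Concavity and homogeneity give

$$
W(G,\mu)\le\sum_{j=0}^{d-1}\phi\big((n-\ell-j)w_j,\ (\ell+j+1)w_{j+1}\big). \tag{4}
$$

Equality holds if $\mu$ is uniform within each layer and $G=G_p$ for

$$
p(x)=\prod_{j=0}^{d-1}\big(|x|-\ell-j-\tfrac12\big). \tag{5}
$$

These symmetric examples are asymptotically optimal for every edge weight.

**Theorem 1 (Reduction to layers).** Fix $d\ge1$ and an edge weight $\phi$. As $n\to\infty$,

$$
\max_{\deg p\le d}\Lambda(G_p)\ \longrightarrow\ \Lambda_d(\phi)=\max_{t,w}\sum_{j=0}^{d-1}\phi\big((1-t)w_j,\ t\,w_{j+1}\big),
$$

where $t\in[0,1]$ and $w$ is a probability vector on $\{0,\dots,d\}$.

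*Proof.* The lower bound follows from Eqs. (4) and (5) with $\ell/n\to t$. The upper bound is proved in Appendix A. ∎

The upper bound passes to subcubes on which $p$ is nearly symmetric. The obstacle is that the coefficients of $p$ may have unrelated magnitudes, so that no large set of them is nearly constant. In that case the size of a derivative at a vertex almost identifies the direction of an incident edge. Lemma 1(c) shows that such edges carry little weight, and on the remaining edges a derivative of lower order dominates.

The largest adjacency eigenvalue of $G_p$ is the spectral sensitivity of the Boolean function $\operatorname{sign}p$ [16].

**Corollary 1 (Spectral sensitivity).** For fixed $d$, the largest spectral sensitivity of a polynomial threshold function of degree at most $d$ in $n$ variables is $[\cos(\pi/(d+2))+o(1)]\,n$.

*Proof.* For $\phi=2\sqrt{uv}$, the eigenvalue is $n\Lambda(G_p)$. The path on $d+1$ vertices has largest eigenvalue $2\cos(\pi/(d+2))$, so the maximum of $2\sqrt{t(1-t)}\sum_j\sqrt{w_jw_{j+1}}$ is $\cos(\pi/(d+2))$. ∎

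### B. The best use of the layers

For $\phi_H$ the maximization also has a closed form. We prove it with a dual certificate, which Sec. IV uses again. Put $\omega=\pi/(d+3)$.

**Lemma 2 (Optimal layer masses).**

(i) For each $t\in[0,1]$ there are $\theta_0,\dots,\theta_{d-1}\in[\frac1{24},\frac{23}{24}]$ such that, with $\theta_{-1}=0$ and $\theta_d=1$,

$$
-(1-t)\log\theta_j-t\log(1-\theta_{j-1})\le L_d\qquad(0\le j\le d). \tag{6}
$$

(ii) $\Lambda_d(\phi_H)=L_d$. The maximum is attained at $t=\frac12$ and

$$
w_j^*\propto\sin((j+1)\omega)\,\sin((j+2)\omega). \tag{7}
$$

*Proof.* (i) For $-1\le j\le d$ define

$$
\eta_j=\frac{\sin((j+1)\omega)}{2\cos\omega\,\sin((j+2)\omega)},\qquad\text{so that}\qquad 1-\eta_j=\frac{\sin((j+3)\omega)}{2\cos\omega\,\sin((j+2)\omega)}.
$$

Then $\eta_{-1}=0$, $\eta_{d-1-j}=1-\eta_j$, and $\eta_j\le\frac12$ for $j\le(d-1)/2$. Moreover,

$$
\eta_j(1-\eta_{j-1})=(2\cos\omega)^{-2}\ge\tfrac14\qquad(0\le j\le d), \tag{8}
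$$

so $\eta_0,\dots,\eta_{d-1}\in[\frac14,\frac34]$. For $t=\frac12$, the choice $\theta=\eta$ gives equality in Eq. (6).

For $t=\frac12+\xi$ we shift the log-odds. Set $y_{-1}=0$, and define $y_j$ for $0\le j\le(d-1)/2$ by

$$
P_j-Q_j=2\ln\frac{1-\eta_{j-1}}{\eta_j},\qquad P_j=(1-\eta_j)y_j,\quad Q_j=\eta_{j-1}y_{j-1}. \tag{9}
$$

Extend by $y_{d-1-j}=y_j$. The reflection $j\mapsto d-j$ exchanges $P$ and $Q$ and reverses the sign of the logarithm, so Eq. (9) holds for all $0\le j\le d$.

For $b\ge a>0$ we have $\ln(b/a)\le(b-a)/\sqrt{ab}$. With Eq. (8), this gives

$$
0\le P_j-Q_j\le4(1-\eta_{j-1}-\eta_j)\qquad(0\le j\le(d-1)/2).
$$

Induction and reflection now give $0\le y_j\le4$ for all $j$. We also have

$$
P_j+Q_j\ge\tfrac12\max(y_{j-1},y_j)\ge\tfrac18\max(y_{j-1},y_j)^2. \tag{10}
$$

By reflection it suffices to check the first inequality for $j\le d/2$. There $P_j+Q_j\ge2Q_j\ge y_{j-1}/2$. In addition, $P_j\ge y_j/2$ if $j\le(d-1)/2$, while $y_j=y_{j-1}$ if $j=d/2$.

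For $0\le j<d$, obtain $\theta_j$ by subtracting $\xi y_j$ from the natural log-odds of $\eta_j$. Since $|\xi y_j|\le2$ and $1+3e^2<24$, it lies in the stated range. As functions of the log-odds, $-\ln\theta$ and $-\ln(1-\theta)$ have first derivatives $\theta-1$ and $\theta$, and second derivatives at most $\frac14$. The left side of Eq. (6), in nats, is therefore at most

$$
\ln(2\cos\omega)+\xi\Big[\frac{P_j-Q_j}2-\ln\frac{1-\eta_{j-1}}{\eta_j}\Big]-\xi^2\Big[P_j+Q_j-\frac{\max(y_{j-1},y_j)^2}8\Big].
$$

The first bracket vanishes by Eq. (9), and the second is nonnegative by Eq. (10).

(ii) We have $\phi_H(u,v)\le-u\log\theta-v\log(1-\theta)$, with equality at $\theta=u/(u+v)$. Apply this to the $j$th term with $\theta_j$ and collect the coefficient of each $w_j$. Equation (6) gives $\Lambda_d(\phi_H)\le L_d$. For $t=\frac12$ and $w=w^*$ every step is an equality, because $w_j^*/w_{j+1}^*=\eta_j/(1-\eta_j)$. ∎

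The value $L_d$ is the classical entropy rate of walks on a path with $d+2$ vertices, known from codes with bounded running sum [17]. The additional content of the lemma is that $t\ne\frac12$ cannot improve on it.

### C. The largest synergy

**Theorem 2 (Synergy at order $d$).** Fix $d\ge1$. Take suprema over all distributions with a binary target, $n$ binary sources and a mechanism of order at most $d$. As $n\to\infty$, the supremum of each of the following tends to $L_d$:

(i) the mean leave-one-out information $\Phi$;

(ii) the mean synergy $\frac1n\sum_i\mathrm{Syn}_i$, for Hi-Fi's values on these pairs or for any choice of nonnegative PID;

(iii) MMI's top atom $\pi(\{[n]\})$, which is the largest top atom of any nonnegative PID.

*Proof.* Write $Y=\mathbf 1[g(p(X))>\zeta]$, with $\zeta$ uniform on $[0,1]$ and independent of $X$. Then

$$
\Phi_i\le I(Y,\zeta;X_i\mid X_{-i})=H(Y\mid X_{-i},\zeta). \tag{11}
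$$

Given $\zeta$, the target is $\mathbf 1[p(X)>c]$ for some $c$ that is not a value of $p$. Equation (3), Theorem 1 and Lemma 2 give $\Phi\le L_d+o(1)$, uniformly over the class. By Eq. (2), the same bound holds for (ii) and (iii).

For the lower bound, take $\ell=\lfloor(n-d)/2\rfloor$, spread the mass $w_j^*$ uniformly over layer $\ell+j$, and let $Y=\mathbf 1[p(X)>0]$ with $p$ from Eq. (5). All $\Phi_i$ are equal, and they tend to $L_d$ by the equality case of Eq. (4). Also $P(X_i=1\mid Y)\to\frac12$, so $I_i\to0$. Equation (2) and its equality case for MMI finish the proof. ∎

In the extremal systems, the segment of nonnegative PIDs of each pair $(X_i,X_{-i})$ shrinks to a point. This is why the limit does not depend on the measure. Table I lists the first values.

| Order $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Largest mean synergy $L_d$ (bits) | 0.500 | 0.694 | 0.792 | 0.850 | 0.886 |
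| Largest spectral sensitivity, divided by $n$ | 0.500 | 0.707 | 0.809 | 0.866 | 0.901 |

*Table I. Limits for binary sources as $n\to\infty$.*

### D. Weak signals and finitely many sources

Theorem 2 constrains only systems that carry more than half a bit about the target. The third edge weight gives a bound at every signal strength. Let $V(A)$ be the total variation distance between the law of $(Y,X_A)$ and the product of the laws of $Y$ and $X_A$.

**Corollary 2 (Dependence that survives the loss of a source).** Fix $d$. For a binary target, $n$ binary sources and a mechanism of order at most $d$,

$$
\frac1n\sum_iV([n]\setminus i)\ \ge\ \Big(\frac1{d+1}-o(1)\Big)V([n]),
$$

where the $o(1)$ depends only on $n$ and $d$. The constant is optimal for odd $d$.

*Proof.* Let $\nu_x=P(Y=1,x)-P(Y=1)P(x)$, so that $V([n])=\sum_x|\nu_x|$. The set $\{\nu>0\}$ is an upper level set of $p$. The loss $V([n])-V([n]\setminus i)$ is the sum of $2\min(|\nu_x|,|\nu_{x'}|)$ over the edges of direction $i$ that leave this set. By Theorem 1, applied with $\mu\propto|\nu|$, it suffices to show that $\Lambda_d(2\min)\le d/(d+1)$. Equivalently,

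$$
\sum_{j=-1}^d|(1-t)w_j-tw_{j+1}|\ge\frac1{d+1},\qquad w_{-1}=w_{d+1}=0.
$$

By symmetry assume $r=t/(1-t)\le1$. Put $\Sigma_j=\sum_{l=0}^jr^l$ and $b_j=2\Sigma_j/\Sigma_d-1\in[-1,1]$, with $\Sigma_{-1}=0$. The left side is at least

$$
\sum_{j=0}^dw_j\big[(1-t)b_j-tb_{j-1}\big]=\frac{1+r^{d+1}}{\sum_{l=0}^d(r^l+r^{d+1-l})}\ge\frac1{d+1}.
$$

For odd $d$, equal masses on $d+1$ middle layers in the construction of Eq. (5) give a balanced target and attain the constant in the limit. ∎

The proof of Theorem 1 uses Ramsey's theorem and gives no useful rate. The following bounds are explicit.

**Proposition 1 (Finite $n$).** Let the target and the $n$ sources be binary. (i) An additive mechanism has $\Phi\le\frac12+\frac1{2n}$. (ii) If $n\ge4(d+1)^2$, a mechanism of order at most $d$ has $\Phi\le1-\frac1{8(d+1)^2}$.

*Proof.* By Eq. (11) it suffices to bound $\Lambda(G_p)$ for $\phi=2\sqrt{uv}$.

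(i) Orient the coordinates so that $p$ is nondecreasing. Every edge of $G_p$ then runs upward from a negative to a positive vertex, so each component lies in two adjacent layers. Equation (4) bounds its weight by $2\sqrt{(n-\ell)(\ell+1)w_0w_1}\le(n+1)/2$.

(ii) Averaging Lemma 1(a) over all blocks of size $4(d+1)^2$ reduces the claim to that dimension. Aspnes et al. [18] showed that $\operatorname{sign}p$ differs from parity, and likewise from its negative, on at least $\sum_{l<(n-d)/2}\binom nl$ points. This is a fraction at least $\frac12[1-(d+1)/\sqrt n]=\frac14$ of the cube. On a component of $G_p$, $\operatorname{sign}p$ equals parity or its negative. For $\mu$ supported on that component, Cauchy–Schwarz shows that the unit vector $\sqrt\mu$ has squared projection at most $\frac34$ on the constants. The second adjacency eigenvalue of the cube is $n-2$, so $W\le n-\frac12$. ∎

## IV. Sources with more than two levels

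### A. Levels can replace order

Call a mechanism *monotone* if, for some ordering of the levels of each source, $P(Y=1\mid x)$ agrees on the support with a function that is nondecreasing in every source. Every additive mechanism is monotone.

**Theorem 3 (Sources with $q$ levels).** Let the target be binary, let each of the $n$ sources have at most $q\ge2$ levels, and let the mechanism be monotone. Then

$$
\Phi\le\log\Big(2\cos\frac\pi{q+2}\Big)+\frac3{\sqrt n}=L_{q-1}+\frac3{\sqrt n}.
$$

For fixed $q$ and $n\to\infty$, there are pairwise models with additive mechanisms for which all three quantities of Theorem 2 tend to $L_{q-1}$.

*Proof.* Put $d=q-1$ and label the levels $0,\dots,d$ in increasing order. By Eq. (11) we may assume that $Y$ is a monotone function of $X$. Then $Y=\mathbf 1[X_i\ge\tau_i]$, where $\tau_i\in\{0,\dots,q\}$ is a function of $X_{-i}$.

Let $(i_1,\dots,i_n)$ be an independent uniform permutation of $[n]$. By the chain rule, there is an $l$ such that $Z=X_{i_l}$ and $R=(X_{i_1},\dots,X_{i_{l-1}})$ satisfy $I(Y;Z\mid R)\le1/n$. With $\tau=\tau_{i_l}$, the pair $(R,\tau)$ is a function of the permutation and $X_{-i_l}$. Hence $\Phi\le H(Y\mid R,\tau)$.

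Condition on a value of $R$, and let $t$ be the conditional probability of $Y=1$. If $h(t)\le L_d$, the conditional entropy is at most $L_d$. Otherwise take $\theta$ from Lemma 2. It is increasing, because $\theta_j\le\theta_{j-1}$ would make the left side of Eq. (6) at least $h(t)$.

Predict $Y=0$ with probability $\theta_{\tau-1}$. We have $Z\le\tau-1$ when $Y=0$ and $Z\ge\tau$ when $Y=1$, so the logarithmic loss is at most

$$
-(1-Y)\log\theta_Z-Y\log(1-\theta_{Z-1})\in[0,\log24].
$$

If $Y$ and $Z$ were independent, its mean would be at most $L_d$ by Eq. (6). By Pinsker's inequality, their total variation distance from independence, averaged over $R$, is at most $\sqrt{\ln2/(2n)}$. The upper bound follows because $\log24\cdot\sqrt{\ln2/2}<3$.

For the lower bound, start from independent $X_i\sim w^*$ and an independent uniform bit $Y$. Condition on $\sum_iX_i=\ell+Y$, where $\ell=\lfloor nd/2\rfloor$. The mechanism is an additive threshold. The distribution is the limit as $\beta\to\infty$ of the pairwise models proportional to

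$$
\exp\Big[-\beta\Big(\sum_ix_i-\ell-y\Big)^2\Big]\prod_iw^*_{x_i}.
$$

The law $w^*$ has mean $d/2$, so the local central limit theorem shows that $(X_i,Y)$ converges to its original product law. Thus $I_i\to0$ and

$$
\Phi_i=H(Y\mid X_i-Y)\to\sum_{j=0}^{d-1}\phi_H(w_j^*/2,\ w_{j+1}^*/2)=L_d .
$$

Equation (2) and its equality case for MMI give the other two limits. ∎

An additive mechanism on many five-level items can therefore produce as much of this synergy as a fourth-order mechanism on many binary items.

### B. Unrestricted alphabets

As $q$ grows, the bound approaches one bit and ceases to exclude anything. The same happens for all source–target informations at once. Reductions to pairwise couplings through auxiliary variables are well known [19]. The following construction uses additive secret sharing, so that the auxiliary variables can be observed along with the sources.

**Proposition 2 (Pairwise approximation).** Let $(Y,X_1,\dots,X_n)$ have any distribution $P$ on finite alphabets, and let $\epsilon>0$. There are finite-valued sources $X_i'=(X_i,S_i)$ such that $(Y,X_1',\dots,X_n')$ is a pairwise model and

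$$
0\le I(Y;X'_A)-I(Y;X_A)\le\epsilon\qquad\text{for all }A\subseteq[n].
$$

*Proof.* Let $\mathcal X$ be the joint source alphabet, and let $\mathbf e_x\in\mathbb Z^{\mathcal X}$ be the indicator of $x$. Draw $S_1,\dots,S_{n-1}$ uniformly from $\{1,\dots,K\}^{\mathcal X}$, independently of each other and of $(Y,X)$. Set $S_n=\mathbf e_X-\sum_{i<n}S_i$.

For an arbitrary configuration on the enlarged alphabets, put $T=\sum_iS_i$ and

$$
\Pi=\sum_xT_x(T_x-1)+\sum_{j,b}\Big(\sum_{x:x_j=b}T_x-\mathbf 1[X_j=b]\Big)^2 .
$$

Since $T$ is an integer vector, $\Pi\ge0$, with equality exactly when $T=\mathbf e_X$. The function $\sum_xT_x\ln(P(Y,x)+\eta)-\beta\Pi$ is a sum of terms that each involve at most two of $Y,X_1',\dots,X_n'$. Its Gibbs distribution tends to the constructed one as $\beta\to\infty$ and then $\eta\to0$. Hence the model is pairwise.

For $A=[n]$, the shares are independent of $Y$ given $X$. If $n\notin A$, then $S_A$ is independent of $(Y,X)$. In the remaining case some $j<n$ lies outside $A$. Shifting $S_j$ by $\mathbf e_X$ changes its law by $1/K$ in total variation, so the law of $S_A$ given $(Y,X)$ is within $1/K$ of a fixed law. The conditional entropy of $Y$ is continuous in total variation, uniformly in the conditioning alphabet [20]. A large $K$ gives the claim. ∎

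## V. Discussion

### A. What synergy can claim

For a binary target and sufficiently many binary sources, a value of $\Phi$ that exceeds $L_d$ by a fixed margin excludes every mechanism of order at most $d$. It also shows that some connected information above order $d+1$ is positive. In the terms of Ref. [2], a level-0 quantity supports a level-2 claim, and no scale has to be chosen.

The inference runs in one direction, since a mechanism of high order can have little synergy. It also depends on the alphabets. A value of 0.7 bits excludes additivity for three or more binary sources, by Proposition 1, but is compatible with additivity for many four-level sources, by Theorem 3. Reports that read synergy as interaction should therefore state the number of source levels.

### B. Limitations and outlook

All results are population statements. The order is that of the conditional law given the observed sources, which hidden causes and selection can change. In particular, Theorem 2 does not bound Hi-Fi's synergy with a smaller partner set in terms of the order of the full mechanism.

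The sharp constants for $d\ge2$ are asymptotic at fixed $d$, and their finite-size corrections are unknown. We have not determined the limit when $d\ge2$ and $q\ge3$ together, or for targets with more than two states. Proposition 2 changes the informations among the sources, so it leaves open whether those can exclude pairwise models on unrestricted alphabets.

## Appendix A: Proof of the upper bound in Theorem 1

### 1. A Ramsey lemma for coefficients

For a subset $T$ of an ordered set, let $T_a$ be its $a$th smallest element. We use Leeb's canonical ordering theorem [21, 22]. It states that, given $k$ and $m$, every linear order on the $k$-subsets of a sufficiently large ordered set is lexicographic on some $m$-element subset, for some priority of the $k$ positions and some choice of increasing or decreasing order in each position. The passage to rapidly growing sequences below is a standard device; see Bukh and Matoušek [23].

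**Lemma 3.** For $m\ge k\ge1$ there is an $N$ with the following property. Given reals $c_T$ indexed by the $k$-subsets of an $N$-set, one can label $m$ of its elements $1,\dots,m$ and find $c\in\mathbb R$ so that either $c_T=c$ for all $k$-sets $T\subseteq[m]$, or

$$
s_{T_a-1}\le|c_T-c|\le s_{T_a}\qquad\text{for all $k$-sets }T\subseteq[m], \tag{A1}
$$

for some position $a\in[k]$ and positive numbers $s_0,\dots,s_m$ with $s_j\ge2^ms_{j-1}$.

*Proof.* Order the $k$-sets by $c_T$, breaking ties arbitrarily, and apply the canonical ordering theorem. After reversing the ground order if necessary, we obtain a long ordered set on which $T_a<T'_a$ implies $c_T\le c_{T'}$. Away from its ends, put $t_j=\max\{c_T:T_a=j\}$. This sequence is nondecreasing, and $t_{j-1}\le c_T\le t_j$ when $T_a=j$.

A constant stretch of length $m+1$ gives the first alternative. Otherwise take a long strictly increasing subsequence, and color its triples $i<j<l$ according to whether $t_l-t_j\ge t_j-t_i$. Ramsey's theorem gives a long monochromatic subsequence. If the inequality holds on it, let $c$ be its first value, so that $|t_j-c|$ at least doubles at each step. If it fails, let $c$ be its last value, so that $|t_j-c|$ at least halves.

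Omit the term equal to $c$ and keep every $m$th term, obtaining indices $i_0<\dots<i_m$. For $T\subseteq\{i_1,\dots,i_m\}$ with $T_a=i_l$, the value $c_T$ lies between $t_{i_{l-1}}$ and $t_{i_l}$. This gives Eq. (A1), after reversing the order in the halving case. ∎

### 2. Three forms of a polynomial

Fix $\gamma>0$. A *$\gamma$-sequence* is a sequence of pairs $(p,G)$ on cubes of dimension $n\to\infty$, with $p$ nowhere zero, $\deg p\le d$, $G\subseteq G_p$ and $\liminf\Lambda(G)\ge\gamma$. We must show that its existence implies $\gamma\le\Lambda_d(\phi)$.

We repeatedly replace a $\gamma$-sequence by another one, by restricting to subcubes, deleting edges and relabeling directions. We pass to subsequences whenever there are finitely many cases, and $n$ always denotes the current dimension. We write $u\ll v$ if $u\le\epsilon v$, uniformly in all indices, where $n^C\epsilon\to0$ for every $C$. This relation survives restriction and multiplication of $u$ by powers of $n$.

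Lemma 1(a) gives two ways to restrict.

- *Packing.* Suppose that every set of $N(m)$ directions contains an $m$-block with a given property. Let $m\to\infty$ so slowly that $N(m)=o(n)$, and remove such blocks greedily. We obtain a $\gamma$-sequence on blocks with that property.
- *Splitting.* If two disjoint blocks cover all but $O(1)$ directions, we may restrict to one of them. A block with fewer than $\sqrt n$ directions is counted as uncovered, so the dimension still tends to infinity.

Let $\partial_Tp$ be the formal derivative in the variables of $T$. It does not depend on those variables, and $\|\partial_Tp\|_\infty\le\|p\|_\infty$. Along an edge of direction $j\notin T$, it changes by $\pm2\partial_{T\cup j}p$. Let $E_l$ be the elementary symmetric polynomial of degree $l$. We consider three forms.

**Symmetric above $k$.** One can write

$$
p=\sum_{l=k+1}^d\alpha_lE_l+r+\rho,\qquad\deg r\le k,\qquad\|\rho\|_\infty\ll\sigma:=\max_l|\alpha_l|.
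$$

Every $\gamma$-sequence has this form for $k=d$, with $\sigma=0$ and $\rho=0$.

**Stable at $k$.** There are constants $c_T\ne0$ such that $\|\partial_Tp-c_T\|_\infty\ll|c_T|$ for all $|T|=k$.

**Graded at $k$**, for $k\ge1$. There are a position $a\in[k]$ and scales $0<s_0\ll s_1\ll\dots\ll s_n$ such that, for all $|T|=k$,

$$
\begin{aligned}
|\partial_Tp|&\le2s_{T_a}&&\text{everywhere},\\
|\partial_Tp|&\ge\tfrac12s_{T_a-1}&&\text{on each edge of $G$ of direction }T_a.
\end{aligned} \tag{A2}
$$

We put $s_{n+1}=2^ns_n$ when one more scale is needed.

All three forms survive restriction and deletion of edges. For the graded form, keep $s_0$ and the scales of the free directions. For the symmetric form, fixing variables preserves the symmetry of the sum and transforms $(\alpha_{k+1},\dots,\alpha_d)$ by a unitriangular matrix with entries at most $n^d$ in modulus. Hence $\sigma$ changes by at most a factor $n^{O(1)}$ in either direction. The new terms of degree at most $k$ are symmetric and are absorbed into $r$.

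### 3. Lowering the order

**Step 1.** *For $k\ge1$, a sequence that is symmetric above $k$ can be made symmetric above $k-1$ or graded at $k$.*

Apply Lemma 3 and packing to the degree-$k$ coefficients of $r$. Restriction adds the same constant to all of them. On the new cube, therefore,

$$
p=\sum_{l=k}^d\alpha_lE_l+\sum_{|T|=k}b_T\prod_{i\in T}x_i+r'+\rho,
$$

where $\deg r'<k$ and $\|\rho\|_\infty\ll\tau:=\max_{l\ge k}|\alpha_l|$. If all $b_T$ vanish, we are done. Otherwise $s_{T_a-1}\le|b_T|\le s_{T_a}$, with $s_j\ge2^ns_{j-1}$.

Call direction $j$ *low* if $s_{j+1}\le\tau$, and *high* if $j\ge2$ and $s_{j-2}\ge\tau$. At most four directions are neither, so we may split.

On the low block, every $|b_T|\ll\tau$, and these terms can be absorbed into $\rho$. Terms that involve a fixed variable drop in degree and join $r'$. The result is symmetric above $k-1$. On the high block, $\partial_Tp=b_T+O(n^d\tau)$ and $\tau\ll s_{T_a-1}$, so the result is graded at $k$.

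**Step 2.** *For $k\ge1$, a sequence that is stable at $k$ can be made symmetric above $k-1$ or graded at $k$.*

Apply Lemma 3 and packing to the constants $c_T$. If Eq. (A1) holds, split as in Step 1 with $\tau=|c|$. The high block is graded at $k$. On the low block, and also when all $c_T$ equal $c$, every $k$th derivative of $p-cE_k$ has modulus $\ll|c|$. The same then holds for its $O(n^d)$ coefficients of degree at least $k$, since each is a Fourier coefficient of such a derivative. Thus $p$ is symmetric above $k-1$, with symmetric part $cE_k$.

**Step 3.** *A sequence that is graded at $k$ can be made stable at $k-1$ or, if $k\ge2$, graded at $k-1$.*

We first arrange the following property for all $|U|=k-1$ and all $j\notin U$ with $(U\cup j)_a=j$:

$$
|\partial_Up|\gg s_j\quad\text{at both ends of every edge of $G$ of direction }j. \tag{A3}
$$

For each $U$, let $B_U$ consist of the edges of any direction $j\notin U$ that have an end at which

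$$
\tfrac12s_{j-1}\le|\partial_Up|\le s_{j+1}.
$$

At a given vertex, this holds for at most three values of $j$. Lemma 1(c) gives $W(B_U,\mu)\le2\sqrt{3n}$ for every $\mu$.

Take $\mu$ optimal for $G$, and choose a uniformly random block $M$ of $m=\lfloor\log n\rfloor$ directions. Keep the edges of $G$ whose direction is in $M$ and that lie in no $B_U$ with $U\subseteq M$. Their expected weight is at least

$$
m\Lambda(G)-n^{k-1}(m/n)^k\,2\sqrt{3n}=m\Lambda(G)-o(1).
$$

By Lemma 1(a), some choice of $M$ and of a subcube gives a $\gamma$-sequence.

Consider a kept edge of direction $j=(U\cup j)_a$, with the old labels. By Eq. (A2), the values of $\partial_Up$ at its ends differ by an amount between $s_{j-1}$ and $4s_j$. One of them has modulus at least $s_{j-1}/2$. Since the edge is not in $B_U$, that modulus exceeds $s_{j+1}$. Both moduli then exceed $s_{j+1}-4s_j\gg s_j$. This proves Eq. (A3). Relabel the directions and distinguish two cases.

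*Case $a=k$.* By Lemma 1(b), assume that $G$ is connected, and let $j$ be its largest direction. Then $j\ge n\Lambda(G)\to\infty$, and $G$ lies in a subcube with free directions $[j]$. Passing to this subcube cannot decrease $\Lambda$.

At an end of an edge of direction $j$, Eq. (A3) gives $|\partial_Up|\gg s_j$ for every $(k-1)$-set $U\subseteq[j-1]$. By Eq. (A2), each of these derivatives varies by at most $4ns_j$ over the subcube. After fixing coordinate $j$ by Lemma 1(a), the sequence is stable at $k-1$.

*Case $a<k$.* Each $(k-1)$-set $U$ now has an $a$th element, and $(U\cup j)_a\le U_a$ for all $j$. By Eq. (A2), $\partial_Up$ varies over the cube by at most $4ns_{U_a}\ll s_{U_a+1}$. Let $c_U$ be its value at a fixed vertex. Call $U$ *large* if $|c_U|\ge s_{U_a+1}$, and *small* otherwise. Then

$$
\begin{aligned}
\|\partial_Up-c_U\|_\infty&\ll|c_U|&&\text{if $U$ is large},\\
\|\partial_Up\|_\infty&\le2s_{U_a+1}&&\text{if $U$ is small}.
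\end{aligned} \tag{A4}
$$

We also need a lower bound. Put $\Delta=\lfloor\sqrt n\rfloor$. Call an edge of direction $i$ *leading* at one of its ends if $G$ has no edge there with direction strictly between $i-\Delta$ and $i$. The edges leading at a given vertex have directions at least $\Delta$ apart, so there are at most $n/\Delta+1$ of them. By Lemma 1(c), deleting all leading edges at once lowers $\Lambda$ by $o(1)$.

Consider a remaining edge of direction $i>\Delta$, and a set $U$ with $U_a=i$ whose elements are at least $\Delta$ apart. Before the deletion, this edge shared an end with an edge of some direction $j\in(i-\Delta,i)$. Since $(U\cup j)_a=j$, Eq. (A3) gives

$$
|\partial_Up|\ge s_{i-\Delta+1} \tag{A5}
$$

at that end. The value at the other end is the same, because $i\in U$.

Discard the first $\Delta$ directions, and use Lemma 1(a) to restrict to a residue class modulo $\Delta$. Give direction $i$ the new scale $s_{i+1}$, and take $s_{i_1-\Delta+1}$ as the new $s_0$, where $i_1$ is the first direction of the class. Equation (A5) is then the lower bound required in Eq. (A2) at order $k-1$.

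Finally, Ramsey's theorem and packing give a block on which all $(k-1)$-sets are large or all are small. By Eq. (A4), the sequence is stable at $k-1$ in the first case and graded at $k-1$ in the second.

### 4. Conclusion

Start from the form symmetric above $d$. The index decreases at least once in every two steps, so we reach a $\gamma$-sequence that is stable at 0 or symmetric above 0. The first is impossible, because $p$ would have constant sign and $G$ would have no edges. Hence

$$
p(x)=f(|x|)+\rho(x),\qquad\deg f\le d,\qquad\|\rho\|_\infty\ll F:=\max_{\ell\in\{0,\dots,n\}}|f(\ell)|.
$$

Here we used that $\sigma$ is the modulus of a Fourier coefficient of $f(|x|)$, and so is at most $F$. Also $F>0$, since $p$ is nowhere zero.

By Lemma 1(b), assume that $G$ is connected. The sign of $(-1)^{|x|}p(x)$ is constant on its vertices, and we may take it to be positive. Suppose that $G$ meets $d+2$ consecutive layers $\ell,\dots,\ell+d+1$. Then $(-1)^{\ell+j}f(\ell+j)\ge-\|\rho\|_\infty$ for $0\le j\le d+1$. Since $\deg f\le d$,

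$$
\sum_{j=0}^{d+1}\binom{d+1}j(-1)^{\ell+j}f(\ell+j)=0 .
$$

It follows that $|f(\ell+j)|\le2^{d+1}\|\rho\|_\infty$ for all these $j$. Lagrange interpolation gives $F=O(n^d\|\rho\|_\infty)\ll F$, a contradiction.

Thus $G$ lies within $d+1$ consecutive layers. Divide Eq. (4) by $n$ and pass to a subsequence along which $\ell/n$ and $w$ converge. Continuity of $\phi$ gives $\gamma\le\Lambda_d(\phi)$. ∎
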